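# On the information in arbitrarily underdispersed Conway–Maxwell–Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that arbitrary underdispersion improves the estimation of regression coefficients by only a logarithmic factor. More precisely, consider mean-parametrized Conway–Maxwell–Poisson regression with a continuously distributed mean, and let the unknown dispersion $\nu$ tend to infinity at any speed with the sample size $n$. The maximum likelihood estimator is asymptotically normal and efficient at rate $\sqrt{n\min(\nu,\log n)}$. To first order, all information comes from observations whose mean is close to an integer, and the integer $k$ carries weight $\min\{\nu\log(1+1/k),\log n\}$. Three practical implications follow. The limiting rate $\sqrt{n\log n}$, with its constant, is a bound for every count regression specified through its mean. The fitted dispersion becomes infinite at an explicit threshold of order $\log n$. Beyond that threshold the usual 95% Wald intervals have asymptotic coverage of at most 83.4%, which a simple correction repairs.

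## 1. Introduction

The Conway–Maxwell–Poisson (CMP) distribution with mean $\mu>0$ and dispersion $\nu\ge0$ has probability mass function
$$
p_{\mu,\nu}(y)\propto\frac{\lambda^y}{(y!)^\nu},\qquad y=0,1,2,\ldots,
$$
where $\lambda=\lambda(\mu,\nu)$ is chosen to give mean $\mu$ (Shmueli et al., 2005; Huang, 2017). We denote its variance by $V(\mu,\nu)$. Huang (2020, Proposition 1) proved that, as $\nu\to\infty$, it converges to
$$
p_{\mu,\infty}(y)=(1-|y-\mu|)_+ . \tag{1}
$$
This is a point mass for integer $\mu$ and a shifted Bernoulli distribution otherwise. Its variance is $\Delta(1-\Delta)$, where $\Delta=\mu-\lfloor\mu\rfloor$, and no count with mean $\mu$ has a smaller one.

This note asks how much that property is worth in regression. In a normal linear model, the coefficients can be recovered arbitrarily well as the precision grows. For counts, the two cases of (1) point in opposite directions. An integer mean is observed without noise, but with a continuous covariate no mean is exactly an integer.

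For fixed $\nu$, Huang (2017, Result 5) gives $\sqrt n$-normality of the maximum likelihood estimator, with information $E\{\mu^2XX^\top/V(\mu,\nu)\}$. This does not settle the question. At $\nu=\infty$ that expectation diverges, the support depends on the coefficients, and the likelihood is not differentiable.

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. Given $X\in\mathbb R^d$, the count $Y$ is CMP with mean $\mu_\beta(X)=\exp(X^\top\beta)$ and dispersion $\nu$. The true values are $\beta_0$ and $\nu_n$. **Throughout, $\nu_n\to\infty$ at an arbitrary speed, and $\nu_n=\infty$ is allowed.** Let $(\hat\beta,\hat\nu)$ be any maximizer of the likelihood $\mathcal L(\beta,\nu)$ over $B\times[0,\infty]$. We make three assumptions.

* **(D1)** $X$ is bounded, and $B$ is compact with $\beta_0$ in its interior.
* **(D2)** For $\beta$ near $\beta_0$, the means $\mu_\beta(X)$ have uniformly bounded densities $g_\beta$. The matrix
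$$
W_\beta(m)=m^2g_\beta(m)\,E\{XX^\top\mid\mu_\beta(X)=m\}
$$
is continuous in $(\beta,m)$ at $(\beta_0,k)$ for each integer $k\ge1$. With $W_k=W_{\beta_0}(k)$, the sum $\sum_kW_k$ is positive definite.
* **(D3)** The essential supremum of $\mu_{\beta_0}(X)$ is not an integer. We write $M$ for its ceiling.

Thus $W_k=0$ for $k\ge M$, and $M\ge2$. With an intercept and one covariate, positive definiteness says that the density of the mean is positive at two or more integers. Define
$$
a_k=\log(1+1/k),\qquad J(\nu,L)=\sum_{k\ge1}\min\{\nu a_k,L\}\,W_k,\qquad J_n=J(\nu_n,\log n).
$$

**Proposition 1.** *Let $Z_n=(nJ_n)^{1/2}(\hat\beta-\beta_0)$. As $n\to\infty$:*

*(i) $Z_n\to N(0,I_d)$ in distribution.*

*(ii) For each $u\in\mathbb R^d$,*
$$
\log\frac{\mathcal L(\beta_0+(nJ_n)^{-1/2}u,\ \nu_n)}{\mathcal L(\beta_0,\nu_n)}=u^\top Z_n-\tfrac12|u|^2+o_P(1).
$$
*Hence $\hat\beta$ is asymptotically efficient, even among estimators that know $\nu_n$.*

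*(iii) For a true linear hypothesis on $\beta$ of rank $q$, the likelihood ratio statistic, with $\nu$ maximized out, converges in distribution to $\chi^2_q$.*

Each integer in the range of the mean is therefore a separate source of information. Its contribution grows linearly in $\nu$, as a normal precision would, until $\nu=(\log n)/a_k$, and then stops growing.

For example, take $X=(1,U)^\top$ and $\beta_0=(0,1)^\top$, with $U$ uniform on $[\log0.5,\log3.5]$. Then $M=4$, and $W_k=(k/\log7)(1,\log k)^\top(1,\log k)$ for $k=1,2,3$. Table 1 shows the resulting regimes. Its last two columns anticipate Section 2.

| $\tau$ | $J_n/\log n$ | fitted dispersion | usual variance estimate |
|---|---|---|---|
| 0 to 1.44 | $\tau(a_1W_1+a_2W_2+a_3W_3)$ | $\hat\nu-\nu_n\to0$ | correct |
| 1.44 to 2.47 | $W_1+\tau(a_2W_2+a_3W_3)$ | $\hat\nu-\nu_n\to0$ | too small in some direction |
| 2.47 to 3.48 | $W_1+W_2+\tau a_3W_3$ | $\hat\nu-\nu_n\to0$ | too small |
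| 3.48 to 4.48 | $W_1+W_2+W_3$ | $\hat\nu-\nu_n\to0$ | too small |
| above 4.48 | $W_1+W_2+W_3$ | $\hat\nu=\infty$ | at most half the true value |

*Table 1: Limiting behaviour in the example when $\nu_n=\tau\log n$. The breakpoints are $1/a_1,\ldots,1/a_4$.*

The rate $\sqrt{n\log n}$ is classical for a location parameter whose density vanishes linearly at an endpoint (Woodroofe, 1972; Ibragimov and Has'minskii, 1981, Chapter II). Smith (1985, 1994) studied such endpoint problems with nuisance parameters and with covariates. The same mechanism produces the logarithm here, since (1) is triangular in $\mu$. To our knowledge it has not been identified in count regression before. Those results also do not cover a singularity that is smoothed by an unknown, diverging parameter, which is what produces the successive thresholds.

Proposition 1 is proved in Appendix B from two lemmas, which are proved in Appendix A. The first describes the approach to (1) uniformly across integer and non-integer means. Write
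$$
D=V(\mu,\nu)-\Delta(1-\Delta),\qquad r_k=e^{-\nu a_k}\quad(k\ge1),\qquad r_0=0 .
$$
The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $p=p_{\mu,\nu}$. The following hold uniformly for $\mu$ in a compact interval $K\subset(0,\infty)$.*

*(i) There is a function $\Lambda(y)=Ce^{-cy}$ such that, for all $0<\nu<\infty$,*
$$
p(y)\le\Lambda(y),\qquad|\partial_\mu p(y)|=\frac{p(y)|y-\mu|}{V}\le\Lambda(y),\qquad|\partial_\nu p(y)|\le\Lambda(y)D .
$$

*(ii) Let $k$ be an endpoint of $[\lfloor\mu\rfloor,\lfloor\mu\rfloor+1]$ nearest to $\mu$, let $k'$ be the other endpoint, and put $\delta=|\mu-k|$. Let $w=p(2k-k')$ and $z=p(2k'-k)$ be the probabilities just outside this interval, with $p(-1)=0$. As $\nu\to\infty$,*
$$
w\asymp\frac{r_k}{\delta+\sqrt{r_k}},\qquad z\le3r_{k'},\qquad D=(2+o(1))(w+z),
$$
$$
p(k)=1-\delta-(2+o(1))w+(1+o(1))z,\qquad p(k')=\delta+(1+o(1))w-(2+o(1))z .
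$$

**Lemma 2.** *If $\beta\to\beta_0$, $t\downarrow0$ and $\nu\to\infty$ in any manner, with $\nu=\infty$ allowed, then*
$$
E\left\{\frac{\mu_\beta(X)^2XX^\top}{V(\mu_\beta(X),\nu)+t}\right\}=J\big(\nu,\,2\log(1/t)\big)+o\big(\min\{\nu,\log(1/t)\}\big).
$$

## 2. Practical implications

The propositions of this section are proved in Appendix C.

### 2.1 A bound for every count regression

Many other underdispersed families are available (see Puig et al., 2024). So long as only the mean is modelled, none of them permits more accurate estimation than the limit (1).

**Proposition 2.** *Let $Q(\cdot\mid x)$ be any conditional distribution on the non-negative integers with mean $\mu_{\beta_0}(x)$, possibly depending on $n$. There is a family $Q_\beta$, with means $\mu_\beta(x)$ and $Q_{\beta_0}=Q$, in which all estimators $T_n$ and all $v\in\mathbb R^d$ satisfy*
$$
\lim_{b\to\infty}\liminf_{n\to\infty}\ \sup_{|\beta-\beta_0|\le b/\sqrt{n\log n}}n\log n\;E_\beta\{v^\top(T_n-\beta)\}^2\ \ge\ v^\top\Big(\sum_kW_k\Big)^{-1}v .
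$$

By Proposition 1, the right side is the asymptotic variance of $\sqrt{n\log n}\,v^\top(\hat\beta-\beta_0)$ in the CMP model as soon as $\nu_n\ge(\log n)/a_{M-1}$. Logarithmic dispersion thus reaches the bound.

Poisson regression on the same data does not. Its sandwich variance (Gourieroux et al., 1984) has middle factor at least $E\{\Delta(1-\Delta)XX^\top\}$, so its rate stays at $\sqrt n$ and its relative efficiency tends to zero.

### 2.2 When the fitted dispersion is infinite

With $\mu=\mu_{\beta_0}(X)$ and $\Delta$ its fractional part, define
$$
\rho_n=\Big(\frac{M}{M+1}\Big)^{\nu_n},\qquad A=E\Big\{\frac{\Delta^2}{1-\Delta};\ \mu>M-1\Big\}\in(0,\infty).
$$

**Proposition 3.** *$P(\hat\nu=\infty)=\exp(-An\rho_n)+o(1)$. If $n\rho_n/\log n\to\infty$, then $\hat\nu-\nu_n\to0$ in probability.*

The transition follows a Gumbel curve, in a window of bounded width around $\nu_n=\log(An)/a_M$. Beyond it, a dispersion estimate that diverges is the true maximizer, and need not indicate numerical failure. Since $a_M<a_{M-1}$, the coefficients stop benefiting from underdispersion before this happens.

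### 2.3 Standard errors

Put $\hat\mu_i=\mu_{\hat\beta}(X_i)$ and
$$
\hat\Sigma(t)=\left\{\sum_{i=1}^n\frac{\hat\mu_i^2X_iX_i^\top}{V(\hat\mu_i,\hat\nu)+t}\right\}^{-1}.
$$
The usual variance estimate (Huang, 2017, equation 4.2) is $\hat\Sigma(0)$, read as a limit if some fitted variance vanishes.

**Proposition 4.** *Fix $v\ne0$, and let $\sigma_n^2=v^\top(nJ_n)^{-1}v$ be the asymptotic variance of $v^\top\hat\beta$.*

*(i) For every sequence $\nu_n\to\infty$, $v^\top\hat\Sigma(n^{-1/2})v/\sigma_n^2\to1$ in probability. The same holds for $\hat\Sigma(0)$ if $\nu_n\le\log_2n$.*

*(ii) In general,*
$$
v^\top\hat\Sigma(0)v\le(1+o_P(1))\,v^\top\{nJ(\hat\nu,2\log n)\}^{-1}v .
$$
*If $n\rho_n\to0$, the right side equals $(\frac12+o_P(1))\sigma_n^2$.*

In the last case, nominal 95% Wald intervals have asymptotic coverage at most $2\Phi(1.96/\sqrt2)-1\approx0.834$, although the model is correctly specified. Adding $n^{-1/2}$ to each fitted variance restores the nominal level. Likelihood ratio intervals need no correction, by Proposition 1(iii).

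The factor two has an informal explanation. At $\nu=\infty$, a mean at distance $\delta$ from an integer receives weight about $1/\delta$. The smallest distance in the sample is of order $n^{-1}$. However, the weight is earned only by counts that fall on the farther integer, which happens with probability $\delta$. The smallest distance among those counts is of order $n^{-1/2}$, and this halves the logarithm.

## 3. Conclusion

In CMP regression, underdispersion acts like a normal precision only while $\nu$ is of order $\log n$ or less. The integers in the range of the mean then stop adding information one at a time, and the total settles at the largest value available to a count regression specified through its mean. Maximum likelihood and likelihood ratio tests remain valid throughout, whereas the usual standard errors need a correction.

These are first-order results on a logarithmic scale, so convergence may be slow and second-order terms would be useful. We have also obtained only an upper bound for the coverage of uncorrected Wald intervals. Its exact limit, and the case of means that grow with $n$, are left open.

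## Appendix A. Proof of Lemmas 1 and 2

We repeatedly use the identity
$$
p(y-1)p(y+1)=r_y\,p(y)^2, \tag{A.1}
$$
which shows in particular that $p$ is log-concave. The constants in $\Lambda$ may change from line to line.

*Proof of Lemma 1(i).* Let $m_+=\max K$. By Markov's inequality, some $y_1\le2m_+$ has $p(y_1)\ge1/(4m_++2)$, while $p(y)\le m_+/y$ for all $y\ge1$. So there is a fixed integer $y_0>2m_++2$ with $p(y_0)\le p(y_1)/2$. Log-concavity gives $p(y+1)/p(y)\le2^{-1/y_0}$ for $y\ge y_0$, and hence $p\le\Lambda$.

Let $j=\lfloor\mu\rfloor$ and $\chi(y)=(y-j)(y-j-1)$. Then $D=E\chi(Y)$, and $\chi\ge2$ outside $\{j,j+1\}$. Outside this pair we therefore have $p(y)\le D/2$, and the ratio bound improves this to $p(y)\le\Lambda(y)D$. The constraints on total mass and mean give
$$
p(j)=1-\Delta-\sum_{y\ne j,j+1}(j+1-y)p(y),\qquad p(j+1)=\Delta-\sum_{y\ne j,j+1}(y-j)p(y). \tag{A.2}
$$
Thus $|p-p_{\mu,\infty}|\le\Lambda D$. On $\{j,j+1\}$ we have $p_{\mu,\infty}(y)|y-\mu|=\Delta(1-\Delta)$, so $p(y)|y-\mu|\le\Lambda(y)V$ for all $y$. The exponential family identity $\partial_\mu\log p(y)=(y-\mu)/V$ now gives the second bound.

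For the third, let $\psi(y)$ be $\log y!$ minus the affine function agreeing with it at $j$ and $j+1$. The second differences of $\psi$ lie in $(0,2)$ and those of $\chi$ equal 2, so $0\le\psi\le\chi$. The function $\partial_\nu\log p+\psi$ is affine in $y$. Since the total mass and the mean do not vary with $\nu$,
$$
\partial_\nu p(y)=p(y)\left[-\psi(y)+E\psi(Y)+\frac{y-\mu}{V}E\{\psi(Y)(Y-\mu)\}\right].
$$
Both expectations are $O(D)$, so each of the three terms is at most $\Lambda(y)D$ in absolute value. ∎

*Proof of Lemma 1(ii).* By part (i), the functions $\mu\mapsto p_{\mu,\nu}(y)$ are uniformly Lipschitz. The convergence to (1) is therefore uniform on $K$, and $p(k)\ge1/3$ for large $\nu$. From (A.1),
$$
z=r_{k'}\,p(k')^2/p(k)\le3r_{k'}\,p(k')^2,\qquad w\,p(k')=r_k\,p(k)^2\asymp r_k .
$$
Moving away from $k$ in either direction, (A.1) shows that every ratio of successive probabilities after the first is $O(e^{-c\nu})$. So the two tails, with any of the weights in $E\chi(Y)$ or (A.2), equal their first terms up to factors $1+o(1)$. This gives the formulas for $D$, $p(k)$ and $p(k')$.

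As $z=o(p(k'))$, the last formula gives $p(k')\asymp\delta+w$. Hence $w(\delta+w)\asymp r_k$, which is equivalent to the stated order of $w$. ∎

We record some consequences. From now on $K$ contains $[1/2,M]$ and all possible means $\mu_\beta(X)$, $\beta\in B$. Fix $\bar m$ strictly between the essential supremum of $\mu_{\beta_0}(X)$ and $M$, so that $\mu_\beta(X)\le\bar m$ for $\beta$ near $\beta_0$.

Let $\kappa=E(Y-\mu)^3$, so that $\partial_\mu V=\kappa/V$. By Lemma 1(i), $V$ and $\kappa$ are Lipschitz in $\mu$, uniformly in $\nu$, and
$$
|\partial_\nu V|+|\partial_\nu\kappa|\le CD,\qquad E|Y-\mu|+E|Y-\mu|^3\le CV. \tag{A.3}
$$
For $k\ge1$ we have $k(k+2)^2\ge(k+1)^3$, that is, $r_{k+1}\le\sqrt{r_k}$. Lemma 1(ii) then gives, for large $\nu$,
$$
\max\{\delta(1-\delta),\,c\sqrt{r_k}\}\le V\le\delta+C\sqrt{r_k}\qquad(k\ge1), \tag{A.4}
$$
$$
V\ge c\,2^{-\nu/2},\qquad D\le Ce^{-c\nu},\qquad\text{and}\qquad D\le C\sqrt{r_{M-1}}\ \text{ if }\mu\le\bar m. \tag{A.5}
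$$
In (A.5) we use that $\delta$ is bounded below when $k=0$, and also when $k=M$ and $\mu\le\bar m$. The bounds and Lipschitz properties extend to $\nu=\infty$ by continuity. Since $V\ge\delta/2$, (D2) also gives
$$
P\{V(\mu_\beta(X),\nu)\le s\}\le Cs\qquad\text{for all }s>0,\text{ all }\nu,\text{ and }\beta\text{ near }\beta_0 . \tag{A.6}
$$

*Proof of Lemma 2.* Fix a small $\eta>0$. Means farther than $\eta$ from all of $1,\ldots,M-1$ contribute $O_\eta(1)$. For each such integer $k$, put $s=\sqrt{r_k}+t$. On $|m-k|=\delta\le\eta$, (A.4) gives
$$
\max\{(1-\eta)\delta,\,cs\}\le V(m,\nu)+t\le\delta+Cs .
$$
Therefore
$$
2\log(1/s)-O_\eta(1)\le\int_{k-\eta}^{k+\eta}\frac{dm}{V(m,\nu)+t}\le\frac{2\log(1/s)}{1-\eta}+O_\eta(1).
$$
Here $2\log(1/s)=\min\{\nu a_k,2\log(1/t)\}+O(1)$. By (D2), $W_\beta(m)$ is arbitrarily close to $W_k$ on this interval when $\eta$ is small and $\beta$ is close to $\beta_0$. Sum over $k$ and let $\eta\downarrow0$. ∎

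## Appendix B. Proof of Proposition 1

Write $\mu_i=\mu_{\beta_0}(X_i)$, $V_i=V(\mu_i,\nu_n)$ and $L_n=\min(\nu_n,\log n)$. The eigenvalues of $J_n$ are of order $L_n$. Put $\rho=\rho(\nu)=r_M$ and $\gamma=a_{M-1}/a_M>1$, so that $r_{M-1}=\rho^\gamma$. "With high probability" means with probability tending to one.

### B.1 Localizing the maximizer

Let $H^2(\beta,\nu)=E\sum_y(\sqrt{p}-\sqrt{p_0})^2$, where $p=p_{\mu_\beta(X),\nu}$ and $p_0$ is the true conditional distribution. We first show that, with high probability,
$$
\mathcal L(\beta,\nu)\ge\mathcal L(\beta_0,\nu_n)\quad\text{implies}\quad H^2(\beta,\nu)\le C_0\frac{\log n}{n}. \tag{B.1}
$$
The argument is a simple form of the bracketing method of Wong and Shen (1995).

By Lemma 1(i) and (A.5), $p(y)$ is Lipschitz in $(\beta,e^{-c\nu})$ with constant $C\Lambda(y)$. Hence $B\times[0,\infty]$ can be divided into $n^{O(1)}$ cells such that the pointwise supremum $\bar p$ over a cell satisfies $\sum_y(\bar p-p)\le n^{-2}$ for each member $p$. If a cell has a member with $H^2>C_0(\log n)/n$, then by Cauchy–Schwarz
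$$
E\sqrt{\bar p(Y)/p_0(Y)}\le1-\frac{C_0\log n}{2n}+\frac1n .
$$
By Markov's inequality, the likelihood reaches $\mathcal L(\beta_0,\nu_n)$ on that cell with probability at most $e\,n^{-C_0/2}$. A union bound proves (B.1) for large $C_0$.

Now let $(\beta,\nu)$ satisfy the bound on $H^2$ in (B.1). For two distributions $p,p'$ with means $m,m'$, variances $V,V'$ and $h^2=\sum(\sqrt p-\sqrt{p'})^2$, Cauchy–Schwarz applied to $\sum(y-m)(p'-p)$ gives
$$
(m-m')^2\le2h^2\{V+V'+(m-m')^2\}. \tag{B.2}
$$
The variances are bounded and $EXX^\top$ is positive definite by (D2). So $|\beta-\beta_0|\le C\sqrt{(\log n)/n}$.

Next we locate $\nu$. With positive probability, $\mu_{\beta_0}(X)$ lies in a compact subinterval of $(M-1,M)$. At some such covariate value, the conditional distance $h$ is at most $CH$ and $p_0(M)$ is bounded below. The identity $\sqrt\rho=\sqrt{p(M-1)}\sqrt{p(M+1)}/p(M)$ then yields
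$$
\big|\sqrt{\rho(\nu)}-\sqrt{\rho_n}\big|\le C\sqrt{(\log n)/n}. \tag{B.3}
$$

Define $\varepsilon>0$ by $\gamma(\frac12-\varepsilon)=\frac12+\varepsilon$. By (B.3), for large $n$, $\nu$ lies in the interval
$$
I_n=\begin{cases}[\nu_n-n^{-\varepsilon/2},\ \nu_n+n^{-\varepsilon/2}]&\text{if }\sqrt{\rho_n}\ge n^{-1/2+\varepsilon}\quad\text{(Case I)},\\[2pt] \{\nu\le\infty:\sqrt{\rho(\nu)}\le2n^{-1/2+\varepsilon}\}&\text{otherwise}\quad\text{(Case II)}.\end{cases}
$$
In both cases
$$
\int_{I_n}\omega_n(\nu)\,d\nu\le Cn^{-\varepsilon/2},\qquad\text{where}\quad\omega_n(\nu)=\sup_{\mu\in K,\ \mu\le\bar m}\frac{D(\mu,\nu)}{V(\mu,\nu_n)+n^{-1/2}}. \tag{B.4}
$$
Indeed, in Case I we have $\omega_n\le2$, because $D\le V$ and $|\partial_\nu\log V|\le C$. In Case II, (A.5) gives $\omega_n\le Cn^{1/2}\rho^{\gamma/2}$, whose integral is $O(n^{-\varepsilon})$.

By (A.3) and (B.4), for $\nu\in I_n$ and $\mu\le\bar m$,
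$$
|V(m,\nu)-V(\mu,\nu_n)|+|\kappa(m,\nu)-\kappa(\mu,\nu_n)|\le C|m-\mu|+Cn^{-\varepsilon/2}\{V(\mu,\nu_n)+n^{-1/2}\}. \tag{B.5}
$$
Returning to (B.2) and applying Lemma 2, we obtain
$$
H^2\ge c\,E\,\frac{\mu_1^2\{X_1^\top(\beta-\beta_0)\}^2}{V_1+n^{-1/3}}\ge cL_n|\beta-\beta_0|^2 .
$$
Consequently, with high probability, every point with likelihood at least $\mathcal L(\beta_0,\nu_n)$ lies in
$$
N_n=\{|\beta-\beta_0|\le h_n\}\times I_n,\qquad h_n=C_1\sqrt{\frac{\log n}{nL_n}},
$$
for a suitable constant $C_1\ge1$.

Put $t_n=h_n(\log n)^{1/4}$. Call observation $i$ *regular* if $V_i\ge t_n$, and *singular* otherwise. We use the local coordinate $u=(nJ_n)^{1/2}(\beta-\beta_0)$.

### B.2 Regular observations

By (A.6), $E(V_1^{-l};V_1\ge t_n)\le Ct_n^{1-l}$ for $l=2,3$. Moreover,
$$
\left|\frac{1(V_1\ge t_n)}{V_1}-\frac1{V_1+t_n}\right|\le\frac{1(V_1<t_n)}{t_n}+\frac{t_n1(V_1\ge t_n)}{V_1^2},
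$$
and the right side has bounded mean. Since $2\log(1/t_n)\sim\log n$, Lemma 2 gives
$$
E(\mu_1^2X_1X_1^\top/V_1;\ V_1\ge t_n)=J_n+o(L_n). \tag{B.6}
$$

For a regular observation, (B.5) shows that $V$ and $\kappa$ vary by only $o(V_i)$ over $N_n$, uniformly in $i$. Define
$$
R^{\rm reg}(\beta,\nu)=\sum_{i\text{ regular}}\int_{\mu_i}^{\mu_\beta(X_i)}\frac{Y_i-m}{V(m,\nu)}\,dm .
$$
The likelihood of the regular observations at $(\beta,\nu)$ is $\exp(R^{\rm reg})$ times their likelihood at $(\beta_0,\nu)$. This remains true at $\nu=\infty$, where both sides may vanish, because no path of integration meets an integer.

With $m=\mu_\beta(X_i)$, and with $V,\kappa$ evaluated at $(m,\nu)$, the negative Hessian in $\beta$ of the $i$th term is
$$
X_iX_i^\top\left\{\frac{m^2}V-(Y_i-m)\left(\frac mV-\frac{m^2\kappa}{V^3}\right)\right\}.
$$
Since $|\kappa|\le CV$, its variation over $N_n$ is at most
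$$
o(1)\,|X_i|^2\left(\frac1{V_i}+\frac{|Y_i-\mu_i|}{V_i^2}\right),
$$
with a deterministic $o(1)$. By (A.3) and (B.6), these variations sum to $o_P(nL_n)$. At $(\beta_0,\nu_n)$, the sum of the negative Hessians has mean $nJ_n+o(nL_n)$, and its entries have variance $O(nt_n^{-2})=o(n^2)$. The negative Hessian of $R^{\rm reg}$ is therefore $nJ_n+o_P(nL_n)$, uniformly on $N_n$.

The gradient at $\beta_0$ is
$$
S(\nu)=\sum_{i\text{ regular}}\frac{(Y_i-\mu_i)\mu_iX_i}{V(\mu_i,\nu)} .
$$
Its derivative $S'(\nu)$ is a sum of independent centred terms. By (A.3) and (B.6), $E|S'(\nu)|^2\le CnL_n\omega_n(\nu)^2$ on $I_n$. Hence, by (B.4),
$$
E\sup_{\nu\in I_n}|S(\nu)-S(\nu_n)|\le\int_{I_n}E|S'(\nu)|\,d\nu=o\big(\sqrt{nL_n}\big).
$$

The vector $S_n=(nJ_n)^{-1/2}S(\nu_n)$ has covariance tending to $I_d$. The third absolute moments of its terms sum to $O\{n(nL_n)^{-3/2}t_n^{-1}\}=o(1)$. Lyapunov's theorem gives $S_n\to N(0,I_d)$. By Taylor's theorem, uniformly on $N_n$,
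$$
R^{\rm reg}(\beta,\nu)=u^\top S_n-\tfrac12|u|^2+o_P(1)(1+|u|^2). \tag{B.7}
$$

### B.3 Singular observations

If $\nu_n\le\log n$, then (A.5) gives $V_i\ge cn^{-(\log2)/2}>t_n$ for large $n$, and there are no singular observations. So assume $\nu_n>\log n$. Then $L_n=\log n$ and $t_n=C_1n^{-1/2}(\log n)^{1/4}$.

For singular $i$ and $\nu\in I_n$, Lemma 1(i) and (B.4) give
$$
|p_{\mu_i,\nu}(y)-p_{\mu_i,\nu_n}(y)|\le b_n\Lambda(y),\qquad b_n=Cn^{-\varepsilon/2}t_n .
$$
The probability that observation $i$ is singular and has $p_{\mu_i,\nu_n}(Y_i)\le2b_n\Lambda(Y_i)$ is at most $Ct_nb_n=o(1/n)$. So, with high probability, $p_{\mu_i,\nu}(Y_i)\ge\frac12p_{\mu_i,\nu_n}(Y_i)$ for all singular $i$ and all $\nu\in I_n$. On this event, Lemma 1(i) gives, throughout $N_n$,
$$
\sum_{i\text{ singular}}\left|\frac{p_{\mu_\beta(X_i),\nu}(Y_i)}{p_{\mu_i,\nu}(Y_i)}-1\right|\le C|\beta-\beta_0|\sum_{i\text{ singular}}\frac{\Lambda(Y_i)}{p_{\mu_i,\nu_n}(Y_i)} .
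$$
The sum on the right has mean $O(nt_n)$, so the whole bound is $|u|\,O_P\{(\log n)^{-1/4}\}$.

Since $\log x\le x-1$, the log likelihood ratio of the singular observations is at most $o_P(1)|u|$ on $N_n$. For $u$ in a bounded set, it is uniformly $o_P(1)$ in absolute value.

### B.4 Completing the proof

With high probability we can now write $\mathcal L(\beta,\nu)=\mathcal L(\beta_0,\nu)e^{R(\beta,\nu)}$ on $N_n$, where
$$
R(\beta,\nu)\le u^\top S_n-\tfrac12|u|^2+o_P(1)(1+|u|^2) \tag{B.8}
$$
uniformly. On bounded sets of $u$, (B.8) is an equality, uniformly in $\nu\in I_n$. Every such set is eventually covered by $N_n$, because $h_n\sqrt{nL_n}\to\infty$.

The maximized likelihood is positive, so $\hat\beta$ maximizes $R(\cdot,\hat\nu)$. Comparison with $u=0$ shows that $Z_n=O_P(1)$. Comparison with $u=S_n$ then shows that $Z_n=S_n+o_P(1)$. This proves (i), and taking $\nu=\nu_n$ proves (ii).

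For (iii), the hypothesis confines $u$ to a subspace of codimension $q$. Let $\Pi_n$ be the projection onto its orthogonal complement. The restricted maximizer $(\tilde\beta,\tilde\nu)$ has likelihood at least $\mathcal L(\beta_0,\nu_n)$, so it too lies in $N_n$ with high probability.

Let $G(\nu)$ be the difference between the unrestricted and restricted maxima of $R(\cdot,\nu)$ over $|\beta-\beta_0|\le h_n$. By (B.8), $2G(\nu)=|\Pi_nS_n|^2+o_P(1)$ uniformly on $I_n$. The result follows from
$$
G(\tilde\nu)\le\log\frac{\mathcal L(\hat\beta,\hat\nu)}{\mathcal L(\tilde\beta,\tilde\nu)}\le G(\hat\nu).\qquad ∎
$$

## Appendix C. Proof of Propositions 2, 3 and 4

*Proof of Proposition 2.* We obtain $Q$ from (1) by a mean-preserving randomization, an elementary instance of the dilations of Blackwell (1953) and Strassen (1965).

For almost every $x$, the mean $\mu=\mu_{\beta_0}(x)$ is not an integer. Let $Q^-$ and $Q^+$ be $Q(\cdot\mid x)$ conditioned on $Y<\mu$ and on $Y>\mu$. Their means are at most $\lfloor\mu\rfloor$ and at least $\lceil\mu\rceil$, respectively. For $l\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$, let $\Gamma_x(l,\cdot)$ be the mixture of $Q^-$ and $Q^+$ with mean $l$. For other $l$, let it be the point mass at $l$. Set
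$$
Q_\beta(\cdot\mid x)=\sum_lp_{\mu_\beta(x),\infty}(l)\,\Gamma_x(l,\cdot).
$$
This has mean $\mu_\beta(x)$. At $\beta_0$ it is the unique mixture of $Q^-$ and $Q^+$ with mean $\mu$, which is $Q$.

The kernel $\Gamma$ does not depend on $\beta$. Any estimator in the family $Q_\beta$ is thus a randomized estimator, with the same risk, in the model with $\nu=\infty$. Averaging out the randomization does not increase its squared error risk.

Under the expansion in Proposition 1(ii), the local asymptotic minimax theorem (Hájek, 1972; van der Vaart and Wellner, 1996, Theorem 3.11.5) states that all estimators $\tilde u_n$ of $u$ and all vectors $v_1$ satisfy
$$
\sup_{F\subset\mathbb R^d\text{ finite}}\ \liminf_n\ \max_{u\in F}E_u\{v_1^\top(\tilde u_n-u)\}^2\ge|v_1|^2 .
$$
Apply this with $\nu_n=\infty$, for which $J_n=\log n\sum_kW_k$, and with $v_1=(\sum_kW_k)^{-1/2}v$. ∎

*Proof of Proposition 3.* The second assertion follows from (B.3). For the first, we may assume by passing to subsequences that $n\rho_n\to b\in[0,\infty]$.

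By (A.1), uniformly for $M-1\le\mu\le\bar m$,
$$
p_{\mu,\nu}(M+1)=\rho\left\{\frac{\Delta^2}{1-\Delta}+o(1)\right\}\qquad(\nu\to\infty). \tag{C.1}
$$
Call a count *stray* if it is neither of the two integers around its true mean. By Lemma 1(ii), this has conditional probability $(1+o(1))(w+z)$. Apart from (C.1), the terms $w$ and $z$ involve only $r_l$ with $l\le M-1$, and their average over $X$ is $O(\nu_n\rho_n^\gamma)=o(\rho_n)$. (All these terms vanish if $\nu_n=\infty$.) Hence the events "no count is stray" and "no count equals $M+1$" both have probability tending to $e^{-Ab}$.

With high probability all $\hat\mu_i\le\bar m<M$. A count equal to $M+1$ then gives $\mathcal L(\hat\beta,\infty)=0$, so $\hat\nu<\infty$. It remains to take $b<\infty$, which falls under Case II, and to show that if no count is stray then, outside an event of vanishing probability,
$$
\mathcal L(\hat\beta,\nu)<\mathcal L(\hat\beta,\infty)\qquad\text{for every finite }\nu\in I_n. \tag{C.2}
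$$

Let $\delta_i$ be the distance from $\mu_i$ to the nearest integer. Call observation $i$ *far* if $Y_i$ is the farther of the two integers around $\mu_i$. By Lemma 1(ii) and (A.5), this has conditional probability at most $\delta_i+Cn^{-1/2-\varepsilon}$. Put $s_n=n^{-1/2}(\log n)^{-1/4}$. The expected number of far observations with $\delta_i\le s_n$ tends to zero, and
$$
E\sum_{i\text{ far},\ \delta_i>s_n}\delta_i^{-2}=O(n\log n).
$$
By Proposition 1, $\max_i|\hat\mu_i-\mu_i|=o_P(s_n)$. We may thus assume that each far observation has $\hat\mu_i$ in the same unit interval as $\mu_i$, with $p_{\hat\mu_i,\infty}(Y_i)\ge\delta_i/2$. Then $\mathcal L(\hat\beta,\infty)>0$, and
$$
\log\frac{\mathcal L(\hat\beta,\nu)}{\mathcal L(\hat\beta,\infty)}\le\sum_ie_i,\qquad e_i=\frac{p_{\hat\mu_i,\nu}(Y_i)}{p_{\hat\mu_i,\infty}(Y_i)}-1 .
$$
Fix $0<\eta<\min(1/4,M-\bar m)$, and apply Lemma 1(ii) at $\hat\mu_i$. The following bounds are uniform over finite $\nu\in I_n$.

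*Observations with $\delta_i\le\eta$.* If $i$ is not far, dropping the negative term in $w$ gives $e_i\le Cz\le C\rho$. If $i$ is far, dropping the negative term in $z$ gives $e_i\le Cw/\delta_i\le C\rho^\gamma/\delta_i^2$. Since $\rho^{\gamma-1}\log n\to0$ on $I_n$, these observations contribute at most $\{C\eta+o_P(1)\}n\rho$, with $C$ independent of $\eta$.

*Observations with $\delta_i>\eta$.* Here each of $w$ and $z$ is either the probability in (C.1) or is $O(\rho^\gamma/\eta)$. Thus $e_i=\rho\{\xi_i+o_P(1)\}$ uniformly in $i$, where, with $\Delta_i$ the fractional part of $\mu_i$,
$$
\xi_i=1(\mu_i>M-1)\,\frac{\Delta_i^2}{1-\Delta_i}\left\{\frac{1(Y_i=M-1)}{1-\Delta_i}-\frac{2\cdot1(Y_i=M)}{\Delta_i}\right\}.
$$
The $\xi_i$ are bounded, and their conditional means tend to $-1(\mu_i>M-1)\Delta_i^2/(1-\Delta_i)$. By the law of large numbers, these observations contribute $-\{A_\eta+o_P(1)\}n\rho$, where $A_\eta\uparrow A$ as $\eta\downarrow0$.

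Choosing $\eta$ with $C\eta<A_\eta$ proves (C.2). ∎

*Proof of Proposition 4.* Fix $\alpha\in[1/2,1)$ and let $t=n^{-\alpha}$. For $\beta$ near $\beta_0$, each entry of $\mu_\beta(X)^2XX^\top/\{V(\mu_\beta(X),\nu)+t\}$ is bounded by $C/t$. By (A.6), its second moment is also at most $C/t$. By Bernstein's inequality, its sample average differs from its mean by more than 1 with probability at most $2\exp(-cn^{1-\alpha})$.

The entries are Lipschitz in $(\beta,e^{-c\nu})$ with constant $Ct^{-2}$. A union bound over a grid of polynomial size therefore shows that the differences are $O_P(1)$ uniformly on $N_n$. Since $\min(\nu,\log n)\asymp L_n$ on $I_n$, Lemma 2 gives
$$
n^{-1}\hat\Sigma(n^{-\alpha})^{-1}=J(\hat\nu,2\alpha\log n)+o_P(L_n). \tag{C.3}
$$

For (i), take $\alpha=1/2$. In Case I, $\hat\nu-\nu_n\to0$ in probability. In Case II, every $\nu\in I_n$ has $\nu a_{M-1}\ge\log n$ for large $n$. Either way $J(\hat\nu,\log n)=J_n+o_P(1)$, which proves the first claim.

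If $\nu_n\le\log_2n$, then $\nu_na_k\le\log n$ for all $k$, and $\hat\nu-\nu_n\to0$ by Proposition 3. By (A.5), all fitted variances are then at least $cn^{-1/2}$ with high probability. Replacing $t=0$ by $t=n^{-3/4}$ changes every weight by a factor $1+o(1)$, and (C.3) with $\alpha=3/4$ proves the second claim.

For (ii), in the positive semidefinite order we have
$$
\hat\Sigma(0)\le\hat\Sigma(n^{-\alpha}),\qquad J(\hat\nu,2\alpha\log n)\ge\alpha J(\hat\nu,2\log n).
$$
Apply (C.3) and let $\alpha\uparrow1$. Finally, if $n\rho_n\to0$, then $J_n=\log n\sum_kW_k$ for large $n$, and $\hat\nu=\infty$ with high probability by Proposition 3. On that event $J(\hat\nu,2\log n)=2J_n$. ∎

## References

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

Gourieroux, C., Monfort, A., Trognon, A. (1984). Pseudo maximum likelihood methods: applications to Poisson models. *Econometrica* 52, 701–720.

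Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1, 175–194.

Huang, A. (2017). Mean-parametrized Conway–Maxwell–Poisson regression models for dispersed counts. *Statistical Modelling* 17, 359–380. Numbering as in arXiv:1606.03214.

Huang, A. (2020). On arbitrarily underdispersed Conway–Maxwell–Poisson distributions. arXiv:2011.07503.

Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Puig, P., Valero, J., Fernández-Fontelo, A. (2024). Some mechanisms leading to underdispersion: old and new proposals. *Scand. J. Statist.* doi:10.1111/sjos.12677.

Shmueli, G., Minka, T. P., Kadane, J. B., Borle, S., Boatwright, P. (2005). A useful distribution for fitting discrete data: revival of the Conway–Maxwell–Poisson distribution. *J. R. Statist. Soc. C* 54, 127–142.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 67–90.

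Smith, R. L. (1994). Nonregular regression. *Biometrika* 81, 173–183.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wong, W. H., Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* 43, 113–122.
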